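\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\fdd}{\xrightarrow{\mathrm{f.d.d.}}}
\newcommand{\dM}{d_{M_1}}
\DeclareMathOperator{\drop}{drop}

\title{\textbf{Exact Rates and Phase Transitions for Tempered Linear Processes with a Critical Filter}}
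\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the partial sums of
\[
X_{N,n}=\sum_{j=1}^{\infty}\e^{-\lambda_Nj}\frac{\ell(j)}{j}\eps_{n-j},
\qquad \lambda_N\to0,
\]
where $\ell$ is positive and slowly varying with $\sum_j\ell(j)/j=\infty$. The innovations are i.i.d.\ and attracted to an $\alpha$-stable law, $0<\alpha\le2$; they are centered if $\alpha>1$ and symmetric if $\alpha=1$. For $1<\alpha<2$ the normalized partial sums are known to converge to a L\'evy motion in the $M_1$ topology. We find the exact size of the error. Under weak or moderate tempering, the $M_1$ distance from the normalized random walk of the innovations is $(J_N+o_{\Pp}(1))\theta_N$, where $J_N$ is the largest normalized innovation in absolute value and $\theta_N$ is explicit. For $\ell\equiv1$,
\[
\theta_N\sim\alpha\,\frac{\log\log N}{\log N}.
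\]
The theorem extends to $\alpha\le1$ under moderate tempering, with the factor $\alpha$ replaced by $1$, and to part of the strongly tempered regime. For all $0<\alpha\le2$ and all tempering rates we give a necessary and sufficient condition for a L\'evy limit. It can fail only for $\alpha\le1$, and then a random linear drift appears. We also obtain the second-order finite-dimensional limit in all three tempering regimes. For $\alpha=2$ and weak or moderate tempering, we find the exact tail condition under which that limit is functional.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A linear process $X_n=\sum_ja_j\eps_{n-j}$ spreads each large innovation over many consecutive observations. If the filter decays fast enough, this only multiplies the finite-dimensional stable limit of the partial sums by $\sum_ja_j$; see \cite{Ast,DR,BJL}. For paths the spreading matters. Avram and Taqqu \cite{AT} showed that it rules out $J_1$ convergence, while $M_1$ convergence survives for nonnegative filters. Their conditions were relaxed by Louhichi and Rio \cite{LR}. These theorems are qualitative and do not say how large the $M_1$ error is.

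The size of the error is of particular interest for the critical filter $a_j=\ell(j)/j$, whose mass is spread over all scales. Hassler and Hosseinkouchack \cite{HH} proved a Gaussian functional limit theorem for harmonic weights. Xu \cite{Xu} obtained a finite-dimensional L\'evy limit for general $\ell$ and stable index $1<\alpha\le2$.

Sabzikar and Surgailis \cite{SS} multiplied power-law filters by $\e^{-\lambda_Nj}$. They called the tempering \emph{weak}, \emph{moderate} or \emph{strong} when $N\lambda_N$ tends to zero, to a positive finite limit, or to infinity. The work closest to ours is that of Yu \cite{Yu}, who tempered the critical filter. Its main theorem gives a L\'evy limit in all three regimes for $1<\alpha\le2$. The convergence is in $M_1$ if $\alpha<2$, and in $J_1$ if the innovations have a moment of order greater than two. Under weak or moderate tempering, \cite{Yu} also gives a second-order finite-dimensional limit, which is functional under the same moment assumption. It contains no pathwise error estimate for $\alpha<2$, no second-order limit under strong tempering, and no result for $\alpha\le1$.

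Our main aim is to replace the $M_1$ convergence by an exact asymptotic formula for the $M_1$ error. The estimates behind this formula also fill the other two gaps.

\begin{assumption}[Innovations]
\label{ass:inn}
The variables $\eps_j$, $j\in\Z$, are i.i.d.\ and nondegenerate, and $0<\alpha\le2$. They are centered if $\alpha>1$ and symmetric if $\alpha=1$.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha<2$, the tail $\Pp(|\eps_0|>x)$ is regularly varying of index $-\alpha$, the ratio $\Pp(\eps_0>x)/\Pp(|\eps_0|>x)$ converges, and $N\Pp(|\eps_0|>B_N)\to1$.
\item If $\alpha=2$, the function $V(x)=\E[\eps_0^2;|\eps_0|\le x]$ is slowly varying and $NB_N^{-2}V(B_N)\to1$.
\end{enumerate}
\end{assumption}

Write $B_x=B_{\floor x}$ for $x\ge1$; this function is regularly varying of index $1/\alpha$. Let $W$ be the two-sided walk with $W(0)=0$ and $W(k)-W(k-1)=\eps_k$. By Skorokhod's theorem \cite{Sk57},
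\[
U_N(t):=\frac{W(\floor{Nt})}{B_N}\ \Rightarrow_{J_1}\ Z(t)
\]
on compact intervals of $\R$, where $Z$ is a two-sided strictly $\alpha$-stable L\'evy motion.

\begin{assumption}[Critical filter]
\label{ass:fil}
The function $\ell(x)=\ell(\floor x)$, $x\ge1$, is positive and slowly varying, and $L(x):=\sum_{j\le x}\ell(j)/j\to\infty$.
\end{assumption}

\begin{assumption}[Tempering]
\label{ass:tem}
We have $0\le\lambda_N\le1$ and $\lambda_N\to0$. If $\alpha\le1$, then $\lambda_N>0$.
\end{assumption}

These three assumptions are in force throughout, and $0<T<\infty$ is fixed. The sequence $N\lambda_N$ need not converge, and for $\alpha>1$ the untempered process of \cite{Xu} is included. Put
\[
b_{N,j}=\e^{-\lambda_Nj}\frac{\ell(j)}j,\qquad
X_{N,n}=\sum_{j\ge1}b_{N,j}\eps_{n-j},\qquad
S_N(t)=\sum_{n=1}^{\floor{Nt}}X_{N,n}.
\]
The series converges almost surely. We use the scales
\[
Q_N=\sum_{j=1}^Nb_{N,j},\qquad
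\rho_N=N\wedge\lambda_N^{-1},\qquad
\delta_N=\frac{\ell(\rho_N)}{L(\rho_N)}.
\]
As in \cite{Yu}, $Q_N\sim L(\rho_N)$ and $\delta_N\to0$. To measure the lags beyond $N$, let
\[
g(u)=c_\alpha\E[1\wedge u^2\eps_0^2],\qquad
\Phi_N(x)=\sum_{j>N}g\Bigl(\frac{Nb_{N,j}}x\Bigr),
\]
where $c_\alpha=1-\alpha/2$ for $\alpha<2$ and $c_2=1$. For $\alpha<2$, Karamata's theorem gives $g(1/x)\sim\Pp(|\eps_0|>x)$. The function $\Phi_N$ decreases strictly and continuously from $\infty$ to $0$. Define $D_N$ and $\kappa_N$ by
\[
\Phi_N(D_N)=1,\qquad \kappa_N=\Phi_N(B_NQ_N).
\]
The lags beyond $N$ will be negligible under the condition
\begin{equation}
\alpha>1\qquad\text{or}\qquad\liminf_{N\to\infty}N\lambda_N>0.
\label{eq:H}
\end{equation}

\begin{theorem}[First-order functional limit]
\label{thm:first}
Let $0<\alpha\le2$, and let $\xi$ be a copy of $Z(1)$ independent of $Z$.
\begin{enumerate}[label=(\roman*)]
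\item If $\kappa_N\to\kappa<\infty$, then
\[
\frac{S_N(t)}{B_NQ_N}\ \Rightarrow_{M_1}\ Z(t)+\kappa^{1/\alpha}t\xi
\quad\text{in }D[0,T].
\]
\item If $\kappa_N\to\infty$, then $S_N(t)/D_N\Rightarrow_{J_1}t\xi$ in $D[0,T]$.
\item Condition \eqref{eq:H} implies $\kappa_N\to0$. In particular, for $\alpha=2$ we have $S_N/(B_NQ_N)\Rightarrow_{J_1}Z$, even if the variance is infinite.
\item Some positive multiples of $\{S_N(t):t\ge0\}$ converge in finite-dimensional distributions to a process with independent increments, nondegenerate at $t=1$, if and only if $\kappa_N\to0$.
\end{enumerate}
\end{theorem}

\begin{example}[A transition inside weak tempering]
Let $\ell\equiv1$, $\Pp(|\eps_0|>x)\sim x^{-\alpha}$ and $N\lambda_N\to0$. Then
\[
\kappa_N\sim\frac{N^{\alpha-1}}{(\log N)^{\alpha}}\sum_{j>N}\frac{\e^{-\alpha\lambda_Nj}}{j^\alpha}
\sim\begin{cases}
\Gamma(1-\alpha)(\alpha N\lambda_N)^{\alpha-1}(\log N)^{-\alpha},&\alpha<1,\\[1mm]
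\log\bigl(1/(N\lambda_N)\bigr)/\log N,&\alpha=1.
\end{cases}
\]
For $\alpha<1$, the L\'evy limit therefore holds exactly when $N\lambda_N(\log N)^{\alpha/(1-\alpha)}\to\infty$. For $\alpha=1$ and $\lambda_N=N^{-\gamma}$ with $\gamma>1$, the limit is $Z(t)+(\gamma-1)t\xi$.
\end{example}

We turn to the main result. The completed graph of $f\in D[0,T]$ is its graph with the jumps filled in by vertical segments. Given continuous order-preserving parametrizations of two completed graphs, call the largest difference in time or in height their \emph{discrepancy}. The standard metric $\dM$ is the infimum of the discrepancies. It is bounded by the uniform distance $\|\cdot\|_T$ on $[0,T]$; see \cite[Section 12.3]{Whitt}. Set
\[
\tau_N(k)=\frac1{Q_N}\sum_{k<j\le N}b_{N,j},\qquad
\omega_N(m)=\max\Bigl\{\frac{B_m}{B_N},\frac mN\Bigr\},
\]
\[
m_N=\min\{m\in\mathbb N:\tau_N(m)\le\omega_N(m)\},\qquad
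\theta_N=\omega_N(m_N).
\]

\begin{theorem}[Exact $M_1$ rate]
\label{thm:rate}
Let $0<\alpha<2$. Assume \eqref{eq:H} and
\begin{equation}
\delta_N=o\bigl(\omega_N(\rho_N)\bigr),
\label{eq:C}
\end{equation}
which is automatic if $N\lambda_N$ is bounded. Then $\theta_N\to0$, $\delta_N=o(\theta_N)$, and
\[
\dM\Bigl(\frac{S_N}{B_NQ_N},U_N\Bigr)=\bigl(J_N+o_{\Pp}(1)\bigr)\theta_N,
\qquad J_N:=\max_{1\le i\le NT}\frac{|\eps_i|}{B_N}.
\]
Consequently, for every $x>0$,
\[
\Pp\Bigl\{\dM\Bigl(\frac{S_N}{B_NQ_N},U_N\Bigr)\le x\theta_N\Bigr\}
\longrightarrow\exp(-Tx^{-\alpha}).
\]
\end{theorem}

\begin{example}[The harmonic filter]
\label{ex:harm}
Let $\ell\equiv1$ and $N/\rho_N\asymp(\log N)^\beta$ with $0\le\beta<\alpha\vee1$. The value $\beta=0$ covers weak and moderate tempering. Then \eqref{eq:C} holds and
\[
\theta_N\sim\bigl((\alpha\vee1)-\beta\bigr)\frac{\log\log N}{\log N},
\]
whatever the slowly varying part of the tail of $\eps_0$.
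\end{example}

\begin{remark}[Origin of the rate]
After $m$ steps, a fraction $\tau_N(m)$ of a large innovation has not yet entered the partial sums. A change of time can hide this delay only while the elapsed time $m/N$ and the fluctuation $B_m/B_N$ of the walk are both small. The rate $\theta_N$ is the point at which these effects balance. It is of larger order than the error $O_{\Pp}(\delta_N)$ at a fixed time.
\end{remark}

The error at fixed times is described by
\[
\Delta_N(t)=S_N(t)-Q_NW(\floor{Nt}).
\]
For $x>0$ let
\[
\Lambda_\lambda(x)=\int_1^x\frac{\e^{-\lambda u}}u\dd u,\qquad
E_1(x)=\int_x^\infty\frac{\e^{-u}}u\dd u,
\]
and put $\Lambda_\lambda(x)=0$ for $x\le0$.

\begin{theorem}[Second-order limit]
\label{thm:second}
Let $0<\alpha\le2$ and $N\lambda_N\to\lambda\in[0,\infty]$.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda<\infty$ and \eqref{eq:H} holds, then
\[
\frac{\Delta_N(t)}{B_N\ell(N)}\fdd
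\mathcal R_\lambda(t):=\int_\R\{\Lambda_\lambda(t-y)-\Lambda_\lambda(-y)\}\dd Z(y).
\]
\item If $\lambda=0$ and $\alpha\le1$, then $\Delta_N(t)/D_N\fdd t\xi$.
\item If $\lambda=\infty$, then
\[
\frac{\Delta_N(t)}{B_{1/\lambda_N}\ell(1/\lambda_N)}\fdd
\Bigl(\int_0^\infty E_1(y)^\alpha\dd y\Bigr)^{1/\alpha}(\xi_0-\xi_t),
\]
where $\xi_t$, $t\ge0$, are independent copies of $Z(1)$.
\item Let $\alpha=2$ and $\lambda<\infty$. The convergence in \textup{(i)} holds in $D[0,T]$, for $J_1$ or equivalently for $M_1$, if and only if
\begin{equation}
N\,\Pp\Bigl(|\eps_0|>B_N\frac{\ell(N)}{L(N)}\Bigr)\longrightarrow0.
\label{eq:tail}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the known second-order theorem]
For $\alpha>1$, part (i) is due to \cite{Yu}. The centering there is $L(N)$ instead of $Q_N$, which adds a multiple of $Z$ to the limit. Part (iv) replaces the moment assumption of \cite{Yu}. If $\ell\equiv1$ and the variance is finite, \eqref{eq:tail} says that $x^2(\log x)^2\Pp(|\eps_0|>x)\to0$, so finite variance alone is not enough. Necessary moment conditions for fractionally integrated processes were found in \cite{WS,JN}.
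\end{remark}

The paper thus makes three contributions. The first is the exact $M_1$ error with its Fr\'echet limit, for which we know no earlier counterpart for linear processes. The second is the extension of the first-order theorem to every stable index, with a new transition for $\alpha\le1$. The third is a second-order limit in every regime, with a sharp functional version in the Gaussian case. The exact rate is proved under \eqref{eq:H} and \eqref{eq:C} only; Section~\ref{sec:comments} lists what remains open.

Several tools are borrowed. Writing partial sums as averages of shifted random walks is standard; see, for example, \cite{PU}. The compression of a monotone cluster goes back to \cite{AT}. Lemma~\ref{lem:onejump} rests on the classical two-increment estimate of Chentsov (see \cite[Section 10]{Bil}), and Theorem~\ref{thm:second}(iii) uses the Beveridge--Nelson decomposition as in \cite{PS}.

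Section~\ref{sec:prelim} contains the auxiliary estimates. The three theorems are proved in Sections~\ref{sec:first}, \ref{sec:rate} and \ref{sec:second}.

\section{Preliminaries and technical lemmas}
\label{sec:prelim}

We abbreviate
\[
b_j=b_{N,j},\qquad p_j=b_j/Q_N,\qquad \tau=\tau_N,\qquad
x_i=\eps_i/B_N,\qquad \bar n=\floor{NT}.
\]
Constants $C$ do not depend on $N$, which is always large. The uniform convergence theorem, Potter's bounds and Karamata's theorem are used as in \cite[Chapter 1]{BGT}.

\subsection{Estimates for the filter}

\begin{lemma}[Filter estimates]
\label{lem:filter}
We have $Q_N\sim L(\rho_N)$ and $\delta_N\to0$. For every $\eta\in(0,1)$,
\begin{equation}
p_j\le C\frac{\delta_N}j\Bigl(\frac{\rho_N}j\Bigr)^\eta\quad(1\le j\le N),\qquad
\tau(k)\le C\delta_N\Bigl(\frac{\rho_N}{k+1}\Bigr)^\eta\quad(k\ge0).
\label{eq:pj}
\end{equation}
Hence, with $C$ independent of $\gamma\in(0,1]$,
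\begin{equation}
\tau(\gamma N)\le C\gamma^{-\eta}\delta_N,\qquad
\sum_{j\le\gamma N}p_j(j/N)^{1/5}\le C\gamma^{1/10}\delta_N.
\label{eq:pj2}
\end{equation}
Moreover, $b_j\le Cb_i$ for $j\ge i\ge N$.
\end{lemma}

\begin{proof}
Potter's bound gives $b_j\le C\ell(\rho_N)j^{-1}(\rho_N/j)^\eta$ for $j\le\rho_N$. If $\rho_N<j\le N$, then $\lambda_N=1/\rho_N$, and the factor $\e^{-j/\rho_N}$ yields the same bound. Since $\lambda_N\le1/\rho_N$,
\[
|Q_N-L(\rho_N)|\le\frac1{\rho_N}\sum_{j\le\rho_N}\ell(j)+\sum_{\rho_N<j\le N}b_j=O(\ell(\rho_N)).
\]
The function $L$ is slowly varying and $\ell=o(L)$ by \cite[Proposition 1.5.9a]{BGT}. This proves the first two claims. Summation gives \eqref{eq:pj} and then \eqref{eq:pj2}, where we take $\eta=1/10$ for the last sum. The final claim is again Potter's bound.
\end{proof}

\subsection{Truncation and weighted sums}

The function $g$ is continuous, nondecreasing and regularly varying at zero of index $\alpha$. It satisfies $xg(1/B_x)\to1$ as $x\to\infty$, and $g(su)\le s^2g(u)$ for $s\ge1$. For all $u>0$,
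\begin{equation}
\Pp(u|\eps_0|>1)+u^2\E[\eps_0^2;u|\eps_0|\le1]+u\bigl|\E[\eps_0;u|\eps_0|\le1]\bigr|\le Cg(u).
\label{eq:trunc}
\end{equation}
Only the last term for small $u$ needs comment. It vanishes for $\alpha=1$. It is at most $u\int_0^{1/u}\Pp(|\eps_0|>x)\dd x$ for $\alpha<1$, and at most $u\E[|\eps_0|;u|\eps_0|>1]$ for $\alpha>1$. Karamata's theorem bounds both expressions by $Cg(u)$.

For $0<\eta<\alpha$ we also have
\begin{equation}
xg(u/B_x)\le C(u^{\alpha-\eta}+u^{\alpha+\eta}),\qquad x\ge1,\ u>0.
\label{eq:potter}
\end{equation}
This is Potter's bound when $u\le B_x$, and follows from $x\le CB_x^{\alpha+\eta}$ otherwise.

Let $\varphi$ be the characteristic function of $\eps_0$ and $\e^{\Psi}$ that of $Z(1)$. By \eqref{eq:trunc}, $|\varphi(u)-1|\le Cg(|u|)$. Moreover $x(\varphi(s/B_x)-1)\to\Psi(s)$ locally uniformly. Hence $\varphi(su)-1\sim\Psi(s)g(u)$ as $u\downarrow0$, for each $s\ne0$.

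\begin{lemma}[Maximal inequalities]
\label{lem:max}
Let $x>0$ and $h\in\mathbb N$.
\begin{enumerate}[label=(\roman*)]
\item $\Pp(\max_{k\le h}|W(k)|>x)\le Chg(1/x)$.
\item If $|c_{n,k}|\le e_k$ for $1\le n\le h$ and $k\in\Z$, then
\[
\Pp\Bigl\{\frac1h\sum_{n=1}^h\Bigl(\sum_kc_{n,k}\eps_k\Bigr)^2>x^2\Bigr\}\le C\sum_kg(e_k/x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) we may assume that $hg(1/x)$ is small. Truncate the steps at $x$. By \eqref{eq:trunc}, this changes the walk with probability at most $Chg(1/x)$, and the mean of the truncated walk stays within $x/2$ of zero. Apply Kolmogorov's inequality.

For (ii) we may assume that $G:=\sum_kg(e_k/x)\le1$. Put $\eps_k'=\eps_k\1_{\{e_k|\eps_k|\le x\}}$. By \eqref{eq:trunc}, the truncation has an effect with probability at most $CG$, and $\E(\sum_kc_{n,k}\eps_k')^2\le Cx^2(G+G^2)$ for each $n$. Apply Markov's inequality.
\end{proof}

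The next lemma is a dominated version of a standard result; compare \cite{KM}.

\begin{lemma}[Weighted sums]
\label{lem:weighted}
Let $r_N\to\infty$ and $w_N(y)=w_{N,\lceil r_Ny\rceil}$. Suppose that $w_N\to w$ almost everywhere, and that $|w_N|\le\bar w\in L^{\alpha-\eta}(\R)\cap L^{\alpha+\eta}(\R)$ for some $\eta\in(0,\alpha)$. Then
\[
\frac1{B_{r_N}}\sum_iw_{N,i}\eps_i\Rightarrow\int_\R w\dd Z.
\]
\end{lemma}

\begin{proof}
Fix $s\in\R$ and put $q_i=\varphi(sw_{N,i}/B_{r_N})-1$. By \eqref{eq:potter}, the functions $y\mapsto r_Nq_{\lceil r_Ny\rceil}$ have a common integrable majorant, and they converge almost everywhere to $\Psi(sw(y))$. Thus $\sum_iq_i\to\int\Psi(sw(y))\dd y$, the sums $\sum_i|q_i|$ are bounded, and $\max_i|q_i|\to0$. It follows that $\prod_i(1+q_i)\to\exp\int\Psi(sw(y))\dd y$.
\end{proof}

\subsection{Near and remote lags}

Define
\[
\bar U_N(t)=\sum_{j=1}^Np_jU_N(t-j/N),\qquad
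Y_n=\sum_{j>N}b_j\eps_{n-j},\qquad
P_N(t)=\sum_{n=1}^{\floor{Nt}}Y_n.
\]
Interchanging sums gives, with $n=\floor{Nt}$,
\begin{gather}
\frac{S_N(t)}{B_NQ_N}=\bar U_N(t)-\bar U_N(0)+\frac{P_N(t)}{B_NQ_N},
\label{eq:decomp}\\
U_N(t)-\bar U_N(t)=\sum_{j=1}^Np_j\sum_{n-j<k\le n}x_k=\sum_{k=0}^{N-1}\tau(k)x_{n-k}.
\label{eq:delay}
\end{gather}
By \eqref{eq:pj} and \eqref{eq:potter} with small $\eta$, we have $\sum_{k<N}g(\tau(k)/(x\delta_NB_N))\le Cx^{-\alpha+\eta}$ for $x\ge1$. Lemma~\ref{lem:max}(ii) with $h=1$ therefore gives
\begin{equation}
U_N(t)-\bar U_N(t)=O_{\Pp}(\delta_N)\quad\text{for each fixed }t.
\label{eq:fixed}
\end{equation}

\begin{lemma}[Remote lags]
\label{lem:remote}
Put $\zeta_N=NY_0/D_N$.
\begin{enumerate}[label=(\roman*)]
\item We have $\zeta_N\Rightarrow Z(1)$. If $\kappa_N\to\kappa\in[0,\infty]$, then $D_N/(B_NQ_N)\to\kappa^{1/\alpha}$.
\item Under \eqref{eq:H}, $\kappa_N\to0$ and
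\[
\|P_N\|_T^2\le TN\sum_{n=1}^{\bar n}Y_n^2=O_{\Pp}\bigl((B_NQ_N\delta_N)^2\bigr).
\]
\item If $\alpha\le1$ and $N\lambda_N\to0$, then $B_N\ell(N)=o(D_N)$ and $\sup_{t\le T}|P_N(t)/D_N-t\zeta_N|\to0$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $N<j\le N+\rho_N$ we have $b_j\ge C^{-1}\max_{i>N}b_i$. Since $\rho_N\to\infty$ and $\Phi_N(D_N)=1$, it follows that $\max_{j>N}Nb_j/D_N\to0$. Hence $\sum_{j>N}(\varphi(sNb_j/D_N)-1)\to\Psi(s)$, which gives $\zeta_N\Rightarrow Z(1)$. Regular variation of $g$ gives
\begin{equation}
\Phi_N(xD_N)\longrightarrow x^{-\alpha},\qquad x>0.
\label{eq:Phi}
\end{equation}
The second claim follows because $\Phi_N$ is monotone.

(ii) For $0\le n\le\bar n$, the coefficient of $\eps_{-k}$ in $Y_n$ is $b_{n+k}\1_{\{n+k>N\}}$. It is at most $e_k:=Cb_{k\vee N}\1_{\{k>-NT\}}$. Potter's bound gives $\ell(N)\e^{-N\lambda_N/2}\le C\ell(\rho_N)$, and so
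\[
Nb_k\le C\ell(\rho_N)f(k/N)\quad(k\ge N),\qquad f(y)=y^{-1+\eta}\e^{-ay},
\]
where $a=\frac12\inf_NN\lambda_N$. By \eqref{eq:H}, the decreasing function $f$ belongs to $L^{\alpha\pm\eta}[1,\infty)$ for small $\eta$. Thus \eqref{eq:potter} yields
\[
\sum_kg\Bigl(\frac{Ne_k}{xB_N\ell(\rho_N)}\Bigr)\le Cx^{-\alpha+\eta},\qquad x\ge1.
\]
Taking $x=Q_N/\ell(\rho_N)\to\infty$ shows that $\kappa_N\to0$. Lemma~\ref{lem:max}(ii) gives the bound on $\sum Y_n^2$, because $\ell(\rho_N)\sim Q_N\delta_N$. The bound on $P_N$ is the Cauchy--Schwarz inequality.

(iii) By Fatou's lemma, for every $x>0$,
\[
\liminf_N\Phi_N(xB_N\ell(N))\ge\int_1^\infty(xy)^{-\alpha}\dd y=\infty.
\]
Hence $B_N\ell(N)=o(D_N)$. Given $\eta>0$, there is $K\ge1$ such that $|b_{k+n}-b_k|\le\eta b_k$ for $k>KN$, $0\le n\le\bar n$ and large $N$. For $-NT<k\le KN$, the coefficient of $\eps_{-k}$ in $Y_n-Y_0$ is at most $C\ell(N)/N$ in absolute value. Lemma~\ref{lem:max}(ii) and the Cauchy--Schwarz inequality give
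\[
\Pp\Bigl\{\sum_{n=1}^{\bar n}|Y_n-Y_0|>TxD_N\Bigr\}
\le C\Phi_N(xD_N/\eta)+C(K+T)Ng\Bigl(\frac{C\ell(N)}{xD_N}\Bigr).
\]
By \eqref{eq:Phi}, the right side tends to $C(\eta/x)^\alpha$. Let $\eta\downarrow0$, and note that $|\floor{Nt}Y_0/D_N-t\zeta_N|\le|\zeta_N|/N$.
\end{proof}

\subsection{Two pathwise lemmas}

The first lemma says that every short stretch of the walk is small once a single step is removed. It holds for all $0<\alpha\le2$.

\begin{lemma}[One large step per interval]
\label{lem:onejump}
For $0<\gamma\le1$ there is an event $\mathcal A_{N,\gamma}$, with $\Pp(\mathcal A_{N,\gamma}^c)\le C\gamma^{1/5}$, on which the following holds. If $I\subset[-N,\bar n]$ is an interval of $j\le\gamma N$ integers and $I'$ is $I$ with at most one element deleted, then
\[
\Bigl|\sum_{k\in I'}x_k\Bigr|\le\max_{k\in I'}|x_k|+3(j/N)^{1/5}.
\]
\end{lemma}

\begin{proof}
Let $q\le\gamma N$ be a power of two and put $a=(q/N)^{1/5}$. Call an integer interval \emph{heavy} if the sum of the $x_k$ over it exceeds $a$ in absolute value. By Lemma~\ref{lem:max}(i), a block of $4q$ consecutive integers contains a heavy interval with probability at most
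\[
Cqg\bigl(2/(aB_N)\bigr)\le C(q/N)a^{-2}.
\]
Apply the strong Markov property at the first right endpoint of a heavy interval in the block. It shows that the block contains two disjoint heavy intervals with probability at most $C(q/N)^2a^{-4}$.

There is a family of at most $CN/q$ blocks such that every subinterval of $[-N,\bar n]$ with fewer than $2q$ elements lies in one of them. Let $\mathcal A_{N,\gamma}$ be the event that, for every $q$, none of these blocks contains two disjoint heavy intervals. Then $\Pp(\mathcal A_{N,\gamma}^c)\le C\sum_q(q/N)^{1/5}\le C\gamma^{1/5}$.

Now work on $\mathcal A_{N,\gamma}$ and choose $q\le j<2q$. Let $k^*$ be the first right endpoint of a heavy subinterval of $I$, or any element of $I$ if there is none. No subinterval of $I$ avoiding $k^*$ is heavy. The set $I'\setminus\{k^*\}$ is a union of at most three such subintervals, and the inequality follows.
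\end{proof}

\begin{lemma}[Averaging]
\label{lem:average}
Let $f_N\to f$ in $(D[-1,K],J_1)$, with $f$ continuous at $0$ and $K$. Let $\mu_N$ be nonnegative measures on $[0,1]$ with $\mu_N[0,1]\to1$ and $\mu_N(s,1]\to0$ for every $s>0$. Then $\bar f_N(t):=\int f_N(t-s)\mu_N(\mathrm ds)$ converges to $f$ in $(D[0,K],M_1)$.
\end{lemma}

\begin{proof}
We use Skorokhod's criterion \cite[Theorem 12.5.1]{Whitt}. It requires pointwise convergence on a dense set containing the endpoints, together with $\lim_{h\downarrow0}\limsup_Nw(\bar f_N,h)=0$. Here $w(f,h)$ is the supremum of the distance from $f(t_2)$ to the segment joining $f(t_1)$ and $f(t_3)$, over $t_1<t_2<t_3\le t_1+h$.

The $f_N$ are uniformly bounded and converge locally uniformly at continuity points of $f$, so $\bar f_N\to f$ at these points. Given $\eta>0$, there is $h>0$ such that, for large $N$ and on each interval of length $2h$, the function $f_N$ is within $\eta$ of a step function with at most one jump. Such a step function is monotone, and so is any nonnegative mixture of its translates. Since $\mu_N(h,1]\to0$, the function $\bar f_N$ is eventually within $2\eta$ of a monotone function on each interval of length $h$. Hence $w(\bar f_N,h)\le4\eta$.
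\end{proof}

\section{Proof of the first-order limit theorem}
\label{sec:first}

\subsection{The functional limits}

Let $\mu_N$ put mass $p_j$ at $j/N$ for $j\le N$. By \eqref{eq:pj2}, it satisfies the hypotheses of Lemma~\ref{lem:average}. Skorokhod's representation theorem then gives $\bar U_N\Rightarrow_{M_1}Z$, and $\bar U_N(0)\to0$ in probability by \eqref{eq:fixed}.

Under \eqref{eq:H}, Lemma~\ref{lem:remote}(ii) shows that $\kappa_N\to0$ and that the last term of \eqref{eq:decomp} is uniformly negligible. Hence $S_N/(B_NQ_N)\Rightarrow_{M_1}Z$. This proves (iii), since $M_1$ convergence to a continuous function is uniform.

Every subsequence has a further subsequence along which either \eqref{eq:H} holds, or $\alpha\le1$ and $N\lambda_N\to0$. It suffices to prove (i) and (ii) in the second case. By Lemma~\ref{lem:remote}(iii), uniformly on $[0,T]$,
\[
S_N(t)=B_NQ_N\{\bar U_N(t)+o_{\Pp}(1)\}+D_N\{t\zeta_N+o_{\Pp}(1)\}.
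\]
The process $\bar U_N$ on $[0,T]$ involves only the $\eps_i$ with $i>-N$, and $\zeta_N$ only those with $i<-N$. So they are independent, and $(\bar U_N,\zeta_N)\Rightarrow(Z,\xi)$. Addition is $M_1$-continuous when one limit is continuous \cite[Corollary 12.7.1]{Whitt}. Parts (i) and (ii) now follow from Lemma~\ref{lem:remote}(i).

\subsection{Necessity of the condition}

Sufficiency in (iv) follows from (i). Suppose that $\kappa_N\not\to0$. Along a subsequence, (i) or (ii) gives a finite-dimensional limit $aZ(t)+bt\xi$ with $a\ge0$ and $b>0$. By the convergence of types theorem, any limit under another normalization that is nondegenerate at $t=1$ is a positive multiple of this process.

Let $I_1,I_2$ be its increments over $[0,1]$ and $[1,2]$, and write $\operatorname{Re}\Psi(s)=-c_0|s|^\alpha$ with $c_0>0$. Then
\[
|\E\e^{\mathrm i(I_1-I_2)}|=\e^{-2c_0a^\alpha}
>\e^{-2c_0(a^\alpha+b^\alpha)}=|\E\e^{\mathrm iI_1}|\,|\E\e^{-\mathrm iI_2}|.
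\]
The increments are therefore dependent. \qed

\section{Proof of the exact rate theorem}
\label{sec:rate}

In this section the hypotheses of Theorem~\ref{thm:rate} hold, and we write $m=m_N$ and $\theta=\theta_N$.

\subsection{The balancing scale}

\begin{lemma}[Properties of the rate]
\label{lem:scale}
We have $m\to\infty$, $m/\rho_N\to0$, $\theta\to0$ and $m\theta^2\to\infty$. Moreover,
\[
\tau(sm)\sim\theta\quad\text{for every }s>0,\qquad
\delta_N+\frac{\ell(m)}{Q_N}=o(\theta).
\]
\end{lemma}

\begin{proof}
For fixed $k$ we have $\tau(k)\to1$ and $\omega_N(k)\to0$, so $m\to\infty$. For $k=\floor{s\rho_N}$ with $0<s<1$, we have $\tau(k)=O(\delta_N)$ and $\omega_N(k)\asymp\omega_N(\rho_N)$. By \eqref{eq:C}, eventually $m\le k$. Thus $m/\rho_N\to0$. Potter's bound gives $\theta\le C(m/N)^{1/3}\to0$.

Since $\lambda_Nm\to0$, the uniform convergence theorem gives
\[
\tau(am)-\tau(bm)\sim\frac{\ell(m)}{Q_N}\log\frac ba,\qquad 0<a<b.
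\]
Taking $a=1$ and $b$ arbitrarily large shows that $\ell(m)/Q_N=o(\tau(m))$. Hence $\tau(sm)\sim\tau(m)$ for every $s>0$, and $\tau(m-1)\sim\tau(m)$ by monotonicity. By the minimality of $m$,
\[
\tau(m)\le\theta\sim\omega_N(m-1)<\tau(m-1),
\]
so $\theta\sim\tau(m)$. Next, for every $s\in(0,1)$ and large $N$,
\[
\tau(m)\ge\sum_{s\rho_N<j\le\rho_N}p_j\ge\bigl(\e^{-1}\log(1/s)+o(1)\bigr)\delta_N.
\]
This proves $\delta_N=o(\theta)$. Finally, $m\theta^2\ge C^{-1}N\theta^5\ge C^{-1}\rho_N\delta_N^5\to\infty$, because $\ell/L$ is slowly varying.
\end{proof}

We can now verify Example~\ref{ex:harm}. There $\delta_N\sim1/\log N$ and $\omega_N(\rho_N)=(\log N)^{-\beta/(\alpha\vee1)+o(1)}$, so \eqref{eq:C} holds. With $y=\log(\rho_N/m)\to\infty$ we have $\theta\sim\tau(m)\sim y/\log N$. Potter's bound gives $(\alpha\vee1)\log(1/\theta)\sim\log(N/m)$, that is,
\[
(\alpha\vee1)(\log\log N-\log y)\sim y+\beta\log\log N.
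\]
Hence $y\sim((\alpha\vee1)-\beta)\log\log N$.

Put $u(n)=U_N(n/N)$ and $v(n)=\bar U_N(n/N)$, and identify such sequences with step functions on $[0,T]$. By \eqref{eq:decomp}, \eqref{eq:fixed} and Lemma~\ref{lem:remote}(ii),
\[
\Bigl\|\frac{S_N}{B_NQ_N}-v\Bigr\|_T=O_{\Pp}(\delta_N)=o_{\Pp}(\theta).
\]
Also $\Pp(J_N\le x)\to\exp(-Tx^{-\alpha})$. It therefore remains to prove
\begin{equation}
\dM(v,u)=(J_N+o_{\Pp}(1))\theta.
\label{eq:goal}
\end{equation}

\subsection{The upper bound}

We attach to each large innovation a window whose length depends on its size. Inside the window the delay is absorbed by a change of time, and outside it the delay is estimated directly.

Fix $c\in(0,1)$ and $\gamma\in(0,c/2)$. Call an index $i\in(-N,\bar n]$ \emph{large} if $|x_i|>c\theta$. Its \emph{window} is the integer interval $[i,i+h_i)$, where
\[
h_i=\lceil\gamma m(x_i^2\wedge1)\rceil.
\]
Since $m\theta^2\to\infty$, for large $N$ every large index satisfies $h_i+1\le2\gamma m(x_i^2\wedge1)$. Consider the events
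\begin{align*}
\Omega_1&=\{|u(n)-u(i)|\le c\theta/2\text{ for all large }i\text{ and }i\le n\le i+h_i+1\},\\
\Omega_2&=\{\text{no large index lies in }[-2\gamma m,0]\cup[\bar n-2\gamma m,\bar n]\},\\
\Omega_3&=\{|x_i|\le c\text{ for }-\gamma N\le i\le0\}.
\end{align*}
Because $\theta B_N\ge B_m$, we have $mg(2/(c\theta B_N))\le C_c$, where $C_c$ does not depend on $\gamma$. Conditioning on $\eps_i$ and using Lemma~\ref{lem:max}(i), we obtain
\[
\Pp(\Omega_1^c)\le C\sum_{-N<i\le\bar n}\E[\gamma m(x_i^2\wedge1)]\,g\Bigl(\frac2{c\theta B_N}\Bigr)
\le C_c\gamma Ng(1/B_N)\le C_c\gamma.
\]
Union bounds give $\Pp(\Omega_2^c)+\Pp(\Omega_3^c)\le C_c\gamma+o(1)$. We now work on $\Omega_1\cap\Omega_2\cap\Omega_3\cap\mathcal A_{N,\gamma}$, whose complement has probability at most $C_c\gamma^{1/5}+o(1)$.

On $\Omega_1$, no index in $(i,i+h_i+1]$ is large when $i$ is large. So the intervals $[i-1,i+h_i]$ with $i$ large are disjoint. On $\Omega_2$ they lie in $[0,\bar n]$ if $i\ge1$, and to the left of $0$ if $i\le0$. For $0\le n\le\bar n$, define
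\[
\tilde v(n)=\begin{cases}
u(n)-x_i\tau(n-i),&\text{if $n$ lies in the window of a large index $i$},\\
u(n),&\text{otherwise}.
\end{cases}
\]

\medskip\noindent\textit{Step 1: comparison of $v$ and $\tilde v$.}
By \eqref{eq:delay},
\[
\tilde v(n)-v(n)=\sum_{j=1}^Np_j\sum_{k\in I(n,j)}x_k,
\]
where $I(n,j)$ is $(n-j,n]$ without the large index, if any, whose window contains $n$. If $k\in I(n,j)$ is large, then $n$ lies beyond its window, so
\[
j>n-k\ge h_k\ge\gamma m(x_k^2\wedge1).
\]
Together with $\Omega_3$, this shows that
\[
\max_{k\in I(n,j)}|x_k|\le\begin{cases}
c\theta+(j/(\gamma m))^{1/2},&j\le\gamma m,\\
J_N+c,&\gamma m<j\le\gamma N.
\end{cases}
\]
For $j\le\gamma N$ we apply Lemma~\ref{lem:onejump}. For $j>\gamma N$ we bound the inner sum by $4\max_{-N\le k\le\bar n}|u(k)|=O_{\Pp}(1)$. This gives
\[
\|\tilde v-v\|_T\le c\theta+\sum_{j\le\gamma m}p_j\Bigl(\frac j{\gamma m}\Bigr)^{1/2}
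+(J_N+c)\tau(\gamma m)+3\sum_{j\le\gamma N}p_j\Bigl(\frac jN\Bigr)^{1/5}
+O_{\Pp}(\tau(\gamma N)).
\]
The second term is $O(\ell(m)/Q_N)$ by Karamata's theorem, and the last two are $O_{\Pp}(\delta_N)$ by \eqref{eq:pj2}. Lemma~\ref{lem:scale} therefore yields
\begin{equation}
\|\tilde v-v\|_T\le(J_N+2c+o_{\Pp}(1))\theta.
\label{eq:step1}
\end{equation}

\medskip\noindent\textit{Step 2: comparison of $\tilde v$ and $u$.}
Put $u^\flat(n)=u(i)$ if $i\le n\le i+h_i$ for a large $i$, and $u^\flat(n)=u(n)$ otherwise. Let $v^\flat=\tilde v+u^\flat-u$. On $\Omega_1$,
\[
\|u^\flat-u\|_T=\|v^\flat-\tilde v\|_T\le c\theta/2.
\]
The sequences $u^\flat$ and $v^\flat$ agree outside the windows. On each interval $[i-1,i+h_i]$ with $i\ge1$ large, both move monotonically from $u(i-1)$ to $u(i)$, because $\tau(0)=1$ and $\tau$ is nonincreasing. Traverse these two monotone arcs at equal heights, and the rest of the two graphs identically. This gives
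\[
\dM(v^\flat,u^\flat)\le\max_i\frac{h_i+1}N\le\frac{2\gamma m}N\le c\theta.
\]

With \eqref{eq:step1} we obtain $\dM(v,u)\le(J_N+4c+o_{\Pp}(1))\theta$ on the chosen event. Letting $N\to\infty$, then $\gamma\downarrow0$, then $c\downarrow0$ proves the upper bound in \eqref{eq:goal}.

\subsection{The paths near a large innovation}

For the lower bound we may pass to a subsequence along which
\[
\frac{B_m}{\theta B_N}\longrightarrow\sigma\in[0,1].
\]
If $\sigma=0$, then $\theta=m/N$ eventually. If $\sigma>0$, then $\alpha\ge1$, since $B_m/B_N=o(m/N)$ for $\alpha<1$. In that case $Z(1)$ has support $\R$.

For an index $i$, remove the step $x_i$ by setting
\[
u^\circ(k)=\begin{cases}u(i+k)-u(i),&k\ge0,\\u(i+k)-u(i-1),&k<0,\end{cases}
\qquad v^\circ(k)=\sum_{j=1}^Np_ju^\circ(k-j).
\]
The pair $(u^\circ,v^\circ)$ is independent of $\eps_i$, and its law does not depend on $i$. Directly from the definitions,
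\begin{equation}
v(i+k)=\begin{cases}u(i)+v^\circ(k)-x_i\tau(k),&k\ge0,\\u(i)-x_i+v^\circ(k),&k<0.\end{cases}
\label{eq:local}
\end{equation}
Put $z_N(s)=u^\circ(\floor{ms})/\theta$ and $y_N(s)=v^\circ(\floor{ms})/\theta$.

\begin{lemma}[Local limit]
\label{lem:local}
If $k_N=o(N)$, then $\max_{|k|\le k_N}(|u^\circ(k)|+|v^\circ(k)|)\to0$ in probability. For every $K>0$, we have $(z_N,y_N)\Rightarrow(\sigma Z,\sigma Z)$ on $[0,K]$, with the $J_1$ topology in the first coordinate and $M_1$ in the second.
\end{lemma}

\begin{proof}
Let $M(r)=\max_{|k|\le r}|u^\circ(k)|$. By Lemma~\ref{lem:max}(i), $M(2N)=O_{\Pp}(1)$ and $\Pp(M(2\gamma N)>\eta)\le C_\eta\gamma$. For $|k|\le k_N$ and large $N$,
\[
\sum_{m<j\le N}p_j|u^\circ(k-j)|\le\tau(m)M(2\gamma N)+\tau(\gamma N)M(2N).
\]
Here $\tau(m)\le\theta$ and $\tau(\gamma N)=o(\theta)$. Letting $\gamma\downarrow0$ shows that the left side is $o_{\Pp}(\theta)$, uniformly in $|k|\le k_N$. The lags $j\le m$ contribute at most $M(k_N+m)=o_{\Pp}(1)$, which proves the first claim.

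Removing one step does not affect the invariance principle, so $z_N\Rightarrow_{J_1}\sigma Z$ on $[-1,K]$. By the estimate above, uniformly on $[0,K]$,
\[
y_N(s)=\sum_{j\le m}p_jz_N(s-j/m)+o_{\Pp}(1).
\]
Since $\tau(sm)\to0$ for every $s>0$, Lemma~\ref{lem:average} applies to the measure with mass $p_j$ at $j/m$, $j\le m$. Skorokhod's representation theorem gives the joint convergence.
\end{proof}

Thus, just after a large innovation, $v$ looks like $u$ shifted by $-x_i\theta$. We must show that no change of time can undo this shift. When $\sigma>0$ we use a near-maximum of the path that is followed by a fall deeper than all earlier ones. Write
\[
\drop(f;s)=\sup_{0\le s'\le s''\le s}\{f(s')-f(s'')\}.
\]

\begin{lemma}[A record fall]
\label{lem:record}
Let $Z$ be a strictly stable L\'evy motion such that $Z(1)$ has support $\R$, and let $c,A>0$. Almost surely there are rationals $0<s_1<s_2$ with
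\[
\sup_{[0,s_2]}Z<Z(s_1)+c,\qquad Z(s_1)-Z(s_2)>\drop(Z;s_1)+A.
\]
\end{lemma}

\begin{proof}
Let $Z^*(s)=\sup_{[0,s]}Z$ and $t_a=\inf\{s\ge0:Z^*(s)-Z(s)>a\}$ for $a>0$. Then $0<t_a<\infty$ almost surely. By right-continuity, $Z^*(t_a)-Z(t_a)\ge a$. Hence $Z^*$ equals $Z^*(t_a-)$ on some interval $[t_a,t_a+h)$. By the definition of $t_a$, the variable
\[
G_a=\sup\{Z^*(s)-Z(s):s\ge t_a,\ Z^*(s)=Z^*(t_a-)\}
\]
is strictly greater than $a$. By self-similarity $G_a$ has the law of $aG_1$, so $\Pp(G_a>a+A+c)\to1$ as $a\to\infty$.

On this event, right-continuity provides a rational $s_2\ge t_a$ with $Z^*(s_2)=Z^*(t_a-)$ and $Z^*(s_2)-Z(s_2)>a+A+c$. It also provides a rational $s_1\in(0,t_a)$ with $Z(s_1)>Z^*(t_a-)-c$. Since $\drop(Z;s_1)\le a$, both inequalities hold.
\end{proof}

\subsection{The lower bound}

Fix $c\in(0,1/2)$ and $\eta>0$. We construct $K<\infty$ and events $\mathcal G_i$, determined by $(u^\circ,v^\circ)$, with $\liminf_N\Pp(\mathcal G_i)\ge1-\eta$. They will have the property that, for large $N$ and all $1\le i\le\bar n-Km$,
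\begin{equation}
\dM(v,u)\ge(x_i-3c)\theta\quad\text{on }\mathcal G_i\cap\{c\le x_i\le1/c\}.
\label{eq:claim}
\end{equation}
All $o(1)$ terms below are deterministic and uniform in $i$.

\medskip\noindent\textit{Case 1: $\sigma=0$.}
Here $\theta=m/N$. Take $K=4/c$, and let $\mathcal G_i$ be the event that $|z_N|+|y_N|\le c$ on $[0,K]$. Its probability tends to one by Lemma~\ref{lem:local}. For $k_0=\floor{2m/c}$, relation \eqref{eq:local} and Lemma~\ref{lem:scale} give
\[
v(i+k_0)\le u(i)-(x_i-2c)\theta.
\]
Every point of the completed graph of $u$ within time $\theta/c$ of $(i+k_0)/N$ has height at least $u(i)-c\theta$. This proves \eqref{eq:claim}.

\medskip\noindent\textit{Case 2: $\sigma>0$.}
Apply Lemma~\ref{lem:record} to $\sigma Z$ with $A=3/c$. Choose finitely many pairs $(s_1,s_2)$ such that one of them works with probability at least $1-\eta$, and let $K$ exceed all these times. Let $\mathcal G_i$ be the event that
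\begin{equation}
|u^\circ(k)|+|v^\circ(k)|\le c/4\quad\text{for }|k|\le Km+2N\theta/c,
\label{eq:G1}
\end{equation}
and that, for one of the chosen pairs,
\begin{equation}
\sup_{[0,s_2]}y_N<z_N(s_1)+c,\qquad y_N(s_1)-y_N(s_2)>\drop(z_N;s_1)+3/c.
\label{eq:G2}
\end{equation}
At paths without jumps at the chosen times, the functionals in \eqref{eq:G2} are continuous in the topologies of Lemma~\ref{lem:local}. Hence $\liminf_N\Pp(\mathcal G_i)\ge1-\eta$.

Work on $\mathcal G_i\cap\{c\le x_i\le1/c\}$ and put $k_l=\floor{ms_l}$ for $l=1,2$. By Lemma~\ref{lem:scale}, $x_i\tau(k_l)=(x_i+o(1))\theta$. Suppose that two parametrizations have discrepancy $d<(x_i-2c)\theta$. In particular $d<\theta/c$. Let $q$ be a parameter at which the graph of $u$ is at $((i+k_1)/N,u(i+k_1))$. Let $q_1<q_2$ be parameters at which the graph of $v$ is at $((i+k_l)/N,v(i+k_l))$, $l=1,2$.

Assume first that $q\le q_2$. The point of the graph of $v$ with parameter $q$ has its time in $[i/N-d,(i+k_2)/N]$. Its height is therefore at most the maximum of $v(i+k)$ over $-2N\theta/c\le k\le k_2$. For $k<0$ in this range, \eqref{eq:local} and \eqref{eq:G1} give
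\[
v(i+k)\le u(i)-3c/4\le u(i+k_1)-c/2.
\]
For $0\le k\le k_2$, the first inequality in \eqref{eq:G2} gives
\[
v(i+k)\le u(i)+\theta\{z_N(s_1)+c\}-x_i\tau(k_2)\le u(i+k_1)-(x_i-2c)\theta.
\]
For large $N$ it follows that $d\ge(x_i-2c)\theta$, a contradiction.

Assume next that $q>q_2$, and consider the points of the graph of $u$ with parameters $q_1$ and $q_2$. Both precede $((i+k_1)/N,u(i+k_1))$ and have times at least $i/N-d$. Their heights are at least
\[
v(i+k_l)-d\ge u(i)-c/4-o(1).
\]
By \eqref{eq:G1}, the graph of $u$ has height at most $u(i)-3c/4$ at times in $[i/N-d,i/N)$. Both points therefore lie on the arc that starts with the upward jump at $i/N$ and ends at $((i+k_1)/N,u(i+k_1))$. Along this arc the height cannot fall by more than $\theta\drop(z_N;s_1)$. On the other hand, \eqref{eq:local} and \eqref{eq:G2} give
\[
v(i+k_1)-v(i+k_2)\ge\theta\{\drop(z_N;s_1)+3/c-o(1)\}.
\]
Thus $2d\ge(3/c-o(1))\theta$, which contradicts $d<\theta/c$. This proves \eqref{eq:claim}.

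\medskip\noindent\textit{Conclusion.}
The same construction for the innovations $-\eps_j$ treats $-1/c\le x_i\le-c$, and we take $K$ large enough for both signs. The good events are independent of $\eps_i$. Since $\dM(v,u)\ge(J_N-3c)\theta$ is trivial when $J_N<c$, we obtain
\[
\Pp\{\dM(v,u)<(J_N-3c)\theta\}
\le\Pp(J_N>1/c)+\bigl\{Km+1+\bar n(\eta+o(1))\bigr\}\Pp(|x_0|\ge c).
\]
The upper limit of the right side is at most $Tc^\alpha+Tc^{-\alpha}\eta$. Let $\eta\downarrow0$ and then $c\downarrow0$. This gives the lower bound in \eqref{eq:goal} and completes the proof of Theorem~\ref{thm:rate}. \qed

\section{Proof of the second-order limit theorem}
\label{sec:second}

Put $F_N(k)=\sum_{j\le k}b_j-Q_N$ for $k\ge0$, and $F_N(k)=0$ for $k<0$. With $n=\floor{Nt}$, interchanging sums gives
\begin{equation}
\Delta_N(t)=\sum_{i\in\Z}\{F_N(n-i)-F_N(-i)\}\eps_i.
\label{eq:linear}
\end{equation}

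\subsection{Weak and moderate tempering}

For (i) we follow the kernel method of \cite{Yu}. Let
\[
w_N(y)=\frac{F_N(n-i)-F_N(-i)}{\ell(N)},\qquad i=\lceil Ny\rceil.
\]
If $k/N\to x>0$, the uniform convergence theorem and Riemann sums give $F_N(k)/\ell(N)\to\Lambda_\lambda(x)$. Hence $w_N(y)\to\Lambda_\lambda(t-y)-\Lambda_\lambda(-y)$ for $y\ne0,t$.

By \eqref{eq:pj} and Potter's bound, $|F_N(k)|\le C\ell(N)(N/(k+1))^\eta$ for $0\le k\le(t+2)N$. We have $(n-i+1)/N\ge(t-y)/2$ when $i\le n$, and $(1-i)/N\ge|y|$ when $i\le0$. For $y<-2$ we use $w_N(y)=\ell(N)^{-1}\sum_{-i<j\le n-i}b_j$ and Potter's bound. Altogether,
\[
|w_N(y)|\le C\bigl(|t-y|^{-\eta}+|y|^{-\eta}\bigr)\1_{\{-2\le y\le t\}}
+C|y|^{-1+\eta}\e^{-\lambda|y|/2}\1_{\{y<-2\}}.
\]
Under \eqref{eq:H}, this majorant lies in $L^{\alpha\pm\eta}(\R)$ for small $\eta$. Lemma~\ref{lem:weighted} with $r_N=N$ applies to every finite linear combination in $t$. The Cram\'er--Wold device proves (i).

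For (ii), relations \eqref{eq:decomp} and \eqref{eq:fixed} give $\Delta_N(t)=P_N(t)+O_{\Pp}(B_N\ell(N))$ at each fixed $t$. The claim follows from parts (i) and (iii) of Lemma~\ref{lem:remote}.

\subsection{Strong tempering}

Let $r=1/\lambda_N=o(N)$, and put
\[
\tilde b_k=\sum_{j>k}b_j,\qquad \tilde X_n=\sum_{k\ge0}\tilde b_k\eps_{n-k}.
\]
Since $F_N(k)=\tilde b_N-\tilde b_k$ for $k\ge0$, formula \eqref{eq:linear} becomes
\[
\Delta_N(t)=\tilde X_0-\tilde X_{\floor{Nt}}+\tilde b_NW(\floor{Nt}).
\]
Potter's bound gives $b_j\le C\ell(r)j^{-1}(r/j)^\eta\e^{-j/(2r)}$ for all $j$. By summation and dominated convergence, for $y>0$,
\[
\frac1{\ell(r)}\sum_{j\ge ry}b_j\le Cy^{-\eta}\e^{-y/2},\qquad
\frac1{\ell(r)}\sum_{j\ge ry}b_j\longrightarrow E_1(y).
\]
In particular,
\[
\frac{\tilde b_NB_N}{\ell(r)B_r}\le C\e^{-N/(2r)}(N/r)^{2/\alpha}\longrightarrow0,
\]
so the term $\tilde b_NW(\floor{Nt})$ is negligible. Lemma~\ref{lem:weighted} with $r_N=r$ gives
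\[
\frac{\tilde X_0}{B_r\ell(r)}\Rightarrow\int_0^\infty E_1\dd Z
\overset{d}{=}\Bigl(\int_0^\infty E_1(y)^\alpha\dd y\Bigr)^{1/\alpha}Z(1),
\]
where we used strict stability and $E_1>0$.

Let $0=t_0<t_1<\dots<t_l$, and let $h$ be half the smallest gap between these times. The part of $\tilde X_n$ with $k\ge hN$ is $o_{\Pp}(B_r\ell(r))$, by the same lemma with limiting weight zero. After this part is removed, the variables $\tilde X_{\floor{Nt_0}},\dots,\tilde X_{\floor{Nt_l}}$ involve disjoint sets of innovations. They are then independent and identically distributed, which proves (iii).

\subsection{The Gaussian tail condition}

Let $\alpha=2$ and $\lambda<\infty$. Put
\[
R_N=\frac{\Delta_N}{B_N\ell(N)},\qquad c_N=\frac{B_N\ell(N)}{L(N)}\sim B_N\delta_N.
\]

\medskip\noindent\textit{Sufficiency.}
The sequence $c_N$ is regularly varying of index $1/2$. For $0<x<1$ and $N'=\floor{x^2N/2}$, eventually $c_{N'}\le xc_N$. Hence \eqref{eq:tail} implies $N\Pp(|\eps_0|>xc_N)\to0$, and so
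\[
\max_{-N\le i\le\bar n}|x_i|=o_{\Pp}(\delta_N).
\]
Let $\Pi_N=(\bar U_N-U_N)/\delta_N$. By \eqref{eq:decomp},
\[
R_N(t)=(1+o(1))\{\Pi_N(t)-\Pi_N(0)\}+\frac{P_N(t)}{B_N\ell(N)}.
\]
Split the sum over $j$ in \eqref{eq:delay} at $\gamma N$. On $\mathcal A_{N,\gamma}$, Lemma~\ref{lem:onejump} and \eqref{eq:pj2} show that the lags $j\le\gamma N$ contribute at most $o_{\Pp}(1)+C\gamma^{1/10}$ to $\|\Pi_N\|_T$. The remaining lags form a process whose modulus of continuity is at most $2\tau(\gamma N)/\delta_N\le C_\gamma$ times that of $U_N$ on $[-1,T]$. Finally, by the Cauchy--Schwarz inequality and Lemma~\ref{lem:remote}(ii), uniformly in $s,t\le T$,
\[
\frac{|P_N(t)-P_N(s)|}{B_N\ell(N)}\le\bigl(|t-s|+N^{-1}\bigr)^{1/2}O_{\Pp}(1).
\]
The limit of $U_N$ is continuous and $\gamma$ is arbitrary. Hence, for every $\eta>0$,
\[
\lim_{h\downarrow0}\limsup_{N\to\infty}\Pp\Bigl\{\sup_{|t-s|\le h}|R_N(t)-R_N(s)|>\eta\Bigr\}=0.
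\]
Since $R_N(0)=0$, the sequence $R_N$ is $J_1$-tight with continuous limit points. Part (i) identifies the limit as a continuous version of $\mathcal R_\lambda$.

\medskip\noindent\textit{Necessity.}
Gaussian innovations satisfy \eqref{eq:tail}, so $\mathcal R_\lambda$ always has a continuous version. If $R_N$ converges to it in $J_1$ or $M_1$, the largest jump of $R_N$ tends to zero in probability. The jump at $n/N$ is $(X_{N,n}-Q_N\eps_n)/(B_N\ell(N))$. Thus the event
\[
\Bigl\{\max_{1\le n\le\bar n}\bigl|\eps_n-X_{N,n}/Q_N\bigr|\le c_N/3\Bigr\}
\]
has probability tending to one. Since $X_{N,n}$ is determined by the innovations before time $n$, successive conditioning bounds this probability by the $\bar n$th power of
\[
\sup_{a\in\R}\Pp(|\eps_0-a|\le c_N/3)\le\max\{\Pp(|\eps_0|\le c_N),\Pp(|\eps_0|>c_N/3)\}.
\]
Here we distinguished $|a|\le2c_N/3$ from $|a|>2c_N/3$. Because $c_N\to\infty$, the maximum eventually equals $\Pp(|\eps_0|\le c_N)$. Hence $\Pp(|\eps_0|\le c_N)^{\bar n}\to1$, which is \eqref{eq:tail}. \qed

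\subsection{Comments on extensions}
\label{sec:comments}

The proof of Theorem~\ref{thm:rate} uses \eqref{eq:H} only to show that $\|P_N\|_T=o_{\Pp}(B_NQ_N\theta_N)$. By Lemma~\ref{lem:remote}(iii), its conclusion therefore also holds for $\alpha\le1$ under weak tempering, provided that $D_N=o(B_NQ_N\theta_N)$.

We have not determined the $M_1$ error when \eqref{eq:C} fails, for instance when $\lambda_N=N^{-\gamma}$ with $0<\gamma<1$. Theorem~\ref{thm:first} and Theorem~\ref{thm:second}(iii) do apply there. Theorem~\ref{thm:rate} compares $S_N$ with the walk built from the same innovations, and it does not assert that this coupling is optimal. Finally, asymmetric innovations with $\alpha=1$ require a centering and are not treated here.

\small
\begin{thebibliography}{99}

\bibitem{Ast} A.~Astrauskas. Limit theorems for sums of linearly generated random variables. \emph{Lithuanian Mathematical Journal}, 23:127--134, 1983.

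\bibitem{AT} F.~Avram and M.~S.~Taqqu. Weak convergence of sums of moving averages in the $\alpha$-stable domain of attraction. \emph{The Annals of Probability}, 20:483--503, 1992.

\bibitem{BJL} R.~M.~Balan, A.~Jakubowski, and S.~Louhichi. Functional convergence of linear processes with heavy-tailed innovations. \emph{Journal of Theoretical Probability}, 29:491--526, 2016.

\bibitem{Bil} P.~Billingsley. \emph{Convergence of Probability Measures}, second edition. Wiley, New York, 1999.

\bibitem{BGT} N.~H.~Bingham, C.~M.~Goldie, and J.~L.~Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{DR} R.~A.~Davis and S.~I.~Resnick. Limit theory for moving averages of random variables with regularly varying tail probabilities. \emph{The Annals of Probability}, 13:179--195, 1985.

\bibitem{HH} U.~Hassler and M.~Hosseinkouchack. Harmonically weighted processes. \emph{Journal of Time Series Analysis}, 41:41--66, 2020.

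\bibitem{JN} S.~Johansen and M.~{\O}.~Nielsen. A necessary moment condition for the fractional functional central limit theorem. \emph{Econometric Theory}, 28:671--679, 2012.

\bibitem{KM} Y.~Kasahara and M.~Maejima. Weighted sums of i.i.d.\ random variables attracted to integrals of stable processes. \emph{Probability Theory and Related Fields}, 78:75--96, 1988.

\bibitem{LR} S.~Louhichi and E.~Rio. Functional convergence to stable L\'evy motions for iterated random Lipschitz mappings. \emph{Electronic Journal of Probability}, 16:2452--2480, 2011.

\bibitem{PU} M.~Peligrad and S.~Utev. Invariance principle for stochastic processes with short memory. arXiv:math/0612707, 2006.

\bibitem{PS} P.~C.~B.~Phillips and V.~Solo. Asymptotics for linear processes. \emph{The Annals of Statistics}, 20:971--1001, 1992.

\bibitem{SS} F.~Sabzikar and D.~Surgailis. Invariance principles for tempered fractionally integrated processes. \emph{Stochastic Processes and their Applications}, 128:3419--3438, 2018.

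\bibitem{Sk57} A.~V.~Skorokhod. Limit theorems for stochastic processes with independent increments. \emph{Theory of Probability and its Applications}, 2:138--171, 1957.

\bibitem{Whitt} W.~Whitt. \emph{Stochastic-Process Limits}. Springer, New York, 2002.

\bibitem{WS} W.~B.~Wu and X.~Shao. Invariance principles for fractionally integrated nonlinear processes. arXiv:math/0608223, 2006.

\bibitem{Xu} F.~Xu. A limit theorem for some linear processes with innovations in the domain of attraction of a stable law. \emph{Communications in Mathematics and Statistics}, 2025. arXiv:2306.10893.

\bibitem{Yu} Q.~Yu. Limit theorems for tempered linear processes with innovations in the domain of attraction of a stable law. arXiv:2608.01674, 2026.

\end{thebibliography}
\end{document}
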